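# Safety at Second Order: An Oracle Barrier for Online Learning with Smoothly Changing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamoud, Usmanova and Levy (2025) obtained zero violation and sublinear dynamic regret under a slowly changing constraint by calling optimization oracles on past rounds, and they asked for lower bounds. We determine how far such learners can go when the environment changes smoothly, with $j$-th time differences at most $\delta^j$ for all $j\le k$. With unlimited computation, the optimal regret is $\Theta(\delta^kT)$. With polynomially many oracle calls, it is $\delta^2T$ up to logarithmic factors, for every $k\ge2$. For $M$-smooth problems with $\mu$-strongly convex losses and $k\ge 6$, it is $\min\{\delta^2,\sqrt{M\delta^k},M\delta^k/\mu\}\,T$, again up to logarithmic factors. Second order is special to a single constraint. Two constraints force regret $\Omega(\delta^{2-c}T)$ for an absolute $c>0$, and for every $\epsilon>0$ a constant number of constraints forces $\Omega(\delta^{1+\epsilon}T)$.

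## 1 INTRODUCTION

In safe Online Convex Optimization (OCO), the learner must satisfy each round's constraint before seeing it. This is possible only if the past says something about the future. Hamoud, Usmanova and Levy (2025), henceforth HUL, assume that the constraint moves by at most $\delta$ per round. When the losses move at the same rate, their dynamic regret is $O(\sqrt\delta\,T)$ for strongly convex losses. For convex losses it is $O(\delta^{1/3}T)$ with a *strong* oracle, which solves constrained problems, and $O(\delta^{1/7}T)$ with a *weak* oracle, which minimizes Lagrangians.

Slow change often comes from sampling a smooth physical process at a high rate. In that case the $k$-th time differences are of order $\delta^k$, and extrapolation predicts the next constraint everywhere to that accuracy. However, extrapolation gives some past rounds negative weights. The predicted problem is then nonconvex, and neither oracle applies to it. We therefore ask:

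> *How much of the predictability of a smooth environment can a safe, oracle-efficient learner use?*

We answer this for a query model that contains both oracles of HUL, along with gradients, projections and proximal steps. The table gives the optimal regret per round under zero violation, in the worst case over the dimension. "Smooth" and "strongly convex" here mean with constant parameters.

| Convex problem class | Unlimited computation | Polynomially many queries |
|---|---|---|
| One constraint, smooth, strongly convex loss | $\delta^k$ | $\delta^k$ |
| One constraint, smooth ($k\ge6$) | $\delta^k$ | $\delta^{k/2}$ |
| One constraint ($k\ge2$) | $\delta^k$ | $\delta^2$, up to $\log^3(1/\delta)$ |
| Two constraints | $\delta^k$ | at least $\delta^{2-c}$ |
| $m(\epsilon)$ constraints | $\delta^k$ | between $\delta^{1+\epsilon}$ and $\delta$ |

Technically, there are three ingredients. **(i)** We build constraints that change smoothly to any prescribed order, yet make a fresh hidden direction profitable in every round. **(ii)** We reach second order with the weak oracle by showing that a weighted total variation of the dual variable is polylogarithmic, without any strong concavity of the dual. **(iii)** We show that a second dual variable leaves room for a self-similar dual path, which changes the exponent.

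**Related Work.** Earlier work can be sorted by what it assumes about change and by whether it allows violation.

For fixed constraints, Besbes et al. (2015) bounded dynamic regret by the variation of the losses. With full information, regret linear in that variation is attainable (see Campolongo and Orabona, 2021). For slowly changing constraints, Kolev et al. (2023) and Liu et al. (2026) allow violation, whereas HUL do not. These measures of change use only first differences.

Higher differences appear in prediction-correction methods. Simonetto and Dall'Anese (2017) obtain second-order tracking for strongly convex costs. Bastianello et al. (2020) extrapolate the costs, under hypotheses that keep the predicted problem strongly convex. Kamijima et al. (2025) extrapolate the iterates and reach higher order when the solution path is smooth. We assume neither a convex prediction nor a smooth path, and we know of no earlier oracle lower bound in this setting.

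Several tools are borrowed. Hiding a random direction in a flat slab is a standard lower-bound device, used against proximal oracles by Woodworth and Srebro (2016) and for approximately convex functions by Risteski and Li (2016). Mixing Lagrangian minimizers goes back to Dantzig and Wolfe (1960), and Theorem 4 uses the prox-linear method (see Drusvyatskiy and Paquette, 2019). Section 4 uses the rescaling with which Logunov and Zakharov (2025) built separated point-line pairs. We additionally need the pairs to be ordered, and for this we use a helix in the spirit of the vertical curves of Antonelli and Young (2024), and the inverse-logarithmic margin of threshold functions (Forster et al., 2003).

## 2 PROBLEM STATEMENT

In round $t\in[T]$, the learner plays $x_t\in\mathcal X\subset\mathbb R^D$, and only then gains access to the loss $f_t$ and the constraint $g_t$. Its dynamic regret is
$$\mathcal R(T)=\sum_{t=1}^T\big(f_t(x_t)-v_t\big),\qquad v_t=f_t(x_t^*)=\min\{f_t(x):x\in\mathcal X,\ g_t(x)\le0\}.$$
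The learner may be randomized. It is *safe* if, on every instance, almost surely $g_t(x_t)\le0$ for all $t$. Every term of a safe learner's regret is nonnegative.

**Notation and Definitions.** We write $\Delta h_t=h_t-h_{t-1}$ and $s^\pm=\max\{\pm s,0\}$. The Lagrangian is $\mathcal L_t(x,\lambda)=f_t(x)+\lambda g_t(x)$, and $d_t(\lambda)=\min_x\mathcal L_t(x,\lambda)$. For a distribution $\pi$, $h(\pi)$ denotes $\mathbb E_{x\sim\pi}h(x)$.

**Assumptions.** The parameters below are known to the learner.

1. $\mathcal X$ is compact and convex, with diameter at most $4$. The functions $f_t,g_t$ are continuous and convex, with values in $[-1,1]$.
2. $f_t$ is $\mu$-strongly convex and $f_t,g_t$ are $M$-smooth, where $0\le\mu\le1\le M\le\infty$. The values $\mu=0$ and $M=\infty$ impose nothing.
3. $\min_x g_t(x)\le-G$ for all $t$, where $0<G\le1/4$.
4. $|\Delta^jf_t|,|\Delta^jg_t|\le\delta^j$ on $\mathcal X$ for $1\le j\le k$, where $0<\delta\le G/4$.
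5. The sequences begin at $t=1-k$, and the functions with $t\le0$ are accessible from the start.

For $k=1$, Assumption 4 is the slowness assumption of HUL, applied to the losses as well. Assumption 5 is a warm start. Replacing it by a known safe first action adds $O(k)$ regret. Unless stated otherwise, implicit constants depend only on $k$ and $G$.

**Oracles.** Let $h_1,\dots,h_n$ list all past losses and constraints. A *$Q$-query learner* accesses them through at most $Q\ge1$ queries per round, of two kinds.

- *Evaluation* returns the values and (sub)gradients of all the $h_i$ at a chosen point of $\mathcal X$.
- *Monotone minimization* takes any lower semicontinuous $\Psi:\mathcal X\times\mathbb R^n\to\mathbb R\cup\{\infty\}$ that is nondecreasing in its last $n$ arguments. It returns the lexicographically first minimizer of $\Psi(x,h_1(x),\dots,h_n(x))$.

The strong oracle is a monotone minimization. So is the weak oracle, whose output for $\mathcal L_t(\cdot,\lambda)$ we denote by $x_{t,\lambda}$. Computation between queries is unrestricted.

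**Preliminaries.** Set $\Lambda=8/G$. The next two lemmas are proved in Appendix A. The first turns a nearly feasible point into a safe one.

**Lemma 1.** *We have $g_t(x_{t,\Lambda})\le-3G/4$. Given $y\in\mathcal X$ and $\nu\ge g_t(y)^+$, let $x=(1-\alpha)y+\alpha x_{t-1,\Lambda}$ with $\alpha=\nu/(\nu+G/2)$. Then $g_t(x)\le0$ and $f_t(x)\le f_t(y)+\Lambda\nu$.*

We call $x$ the *$\nu$-repair* of $y$. The second lemma says that queries cannot find a direction that has never been useful.

**Lemma 2.** *Let $\theta$ be uniform on $\{\pm D_0^{-1/2}\}^{D_0}$, and let $z(x)=\langle\theta,Ux\rangle$ for a fixed linear map $U$ with $\|Ux\|\le1$ on $\mathcal X$. Suppose that every loss and constraint before round $t$ has the form $h^0(x)+h^1(z(x))$. Here both terms are differentiable, $h^0$ does not depend on $\theta$, and $h^1\ge0$ vanishes on $[-w,w]$. If $D_0\ge2w^{-2}\ln(4(Q+1)T)$, then every $Q$-query learner has $|z(x_t)|<w$ with probability at least $1/2$.*

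## 3 OUR APPROACH

### 3.1 Warm Up

Suppose first that the past functions are known completely. The extrapolations $\hat f_t=f_t-\Delta^kf_t$ and $\hat g_t=g_t-\Delta^kg_t$ depend only on rounds $t-k,\dots,t-1$. Define
$$\Phi_t=f_t+\Lambda g_t^+,\qquad\hat\Phi_t=\hat f_t+\Lambda\hat g_t^+,\qquad\eta=(1+\Lambda)\delta^k.$$
Then $|\hat\Phi_t-\Phi_t|\le\eta$ and $\Phi_t(x_t^*)=v_t$. By Lemma 1, the $(\hat g_t(y)+\delta^k)^+$-repair $x$ of any point $y$ is safe and satisfies
$$f_t(x)\le\Phi_t(y)+2\eta.\tag{1}$$

**Theorem 1.** *With complete knowledge of the past, the minimax regret of safe learners is $\Theta(\delta^kT)$.*

*Proof.* By (1), repairing a minimizer of $\hat\Phi_t$ gives regret at most $4\eta$ per round.

For the lower bound, take $\mathcal X=[-\frac12,\frac12]$, $f_t(x)=x+\mu x^2/2$ and $g_t(x)=-x$, so that $v_t=0$. Adding $(\delta/2)^k$ to a single $g_t$ preserves the assumptions and cannot be detected before $x_t$ is played. A safe learner must therefore play $x_t\ge(\delta/2)^k$ in every round. ∎

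### 3.2 The Barrier for Efficient Learners

The warm-up minimizes a function that is within $O(\delta^k)$ of a convex one. Even this small nonconvexity is an obstacle. Define
$$\Gamma_k=\min\Big\{\delta^2,\ \sqrt{M\delta^k},\ \frac M\mu\,\delta^k\Big\},\qquad\text{with } M/0=\infty.$$

**Theorem 2.** *Let $k\ge6$. For all $\delta,M,\mu,T,Q$, there is a finite family of instances in dimension $O(T\delta^{-2k}\log(2QT))$ such that every safe $Q$-query learner has $\mathbb E\mathcal R(T)=\Omega(\Gamma_kT)$ on one of them. The loss is known and does not change with time.*

The dimension depends only logarithmically on $Q$, so the bound covers every budget polynomial in $D$, $T$ and $1/\delta$. For $M=\infty$, it gives $\Omega(\delta^2T)$ for every $k$, since Assumption 4 only strengthens as $k$ grows. For constant $M$, the instances also have constant Lipschitz parameters, as HUL require.

*Proof sketch.* Each round $i$ has a random direction, along which $g_t$ has slope about $\gamma(2(t-i)^2-1)$ for $t$ near $i$. This slope is smooth in $t$, but negative only at $t=i$. At all other times the function has a convex kink at the origin, which we round off into a flat slab. By Lemma 2, the direction stays hidden until its round has passed. Slowness of the slope permits $\gamma\approx\delta^2$. The rounding changes values by about $\gamma^2/M$, which permits $\gamma\approx\sqrt{M\delta^k}$. Shrinking the domain gives the third term. Appendix B contains the full proof.

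### 3.3 Reaching the Barrier Safely

**The Main Idea.** The weak oracle supplies candidates from the round just seen, and the extrapolated constraint only selects among them. No nonconvex problem is solved.

> **Algorithm 1: Predictive Dual Bisection.** For $t=0,\dots,T-1$:
>
> 1. Set $q_t=2g_t-g_{t-1}$.
> 2. If $q_t(x_{t,0})\le0$, let $\lambda_t=0$ and let $\pi_t$ be the point mass at $x_{t,0}$.
> 3. Otherwise, bisect $[\lambda^-,\lambda^+]=[0,\Lambda]$, maintaining $q_t(x_{t,\lambda^-})>0\ge q_t(x_{t,\lambda^+})$, until $\lambda^+-\lambda^-\le\delta^2$. Let $\lambda_t=\lambda^+$, and let $\pi_t$ be the distribution on these two points with $q_t(\pi_t)=0$.
> 4. Play as $x_{t+1}$ the $\delta^2$-repair of the mean of $\pi_t$.

The initial bracket is valid because $q_t(x_{t,\Lambda})\le-3G/4+\delta<0$. For $k\ge2$, safety follows from Lemma 1, convexity, and $g_{t+1}(\pi_t)\le q_t(\pi_t)+\delta^2\le\delta^2$.

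### 3.4 Bounding the Regret

Let $e_t=\Delta g_t(\pi_t)$ be the velocity of the constraint at the chosen mixture. Up to telescoping terms and $O(\delta^2)$, the regret in round $t$ turns out to be at most $2e_t(\lambda_t-\lambda_{t-1})$. This term can be of order $\delta$, since the multiplier may jump. The next lemma, stated after normalization, bounds its sum.

**Lemma 3.** *Let $W_t\in\mathbb R$, $p_t,e_t\in[-1,1]$ and $\lambda_t\in[0,1]$, for $0\le t\le N$, satisfy*
$$W_t-W_s\le(t-s)p_s+(t-s-1)\,e_s(\lambda_t-\lambda_s)\qquad\text{for all }s\ne t.\tag{2}$$
*Then $\sum_{t=1}^N|e_t|\,|\lambda_t-\lambda_{t-1}|=O(\log^3(2N))$, with an absolute constant.*

**Theorem 3.** *Let $k\ge2$ and $T\ge1/\delta$. Algorithm 1 is safe, makes $O(\log(1/\delta))$ weak-oracle calls and evaluations per round, and has $\mathcal R(T)=O(\delta^2T\log^3(1/\delta))$. This holds even if $\mu=0$ and $M=\infty$.*

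The other two terms of $\Gamma_k$ are attained by local descent on $\hat\Phi_t$.

**Theorem 4.** *Let $M<\infty$ and $S=\min\{\sqrt{M/\delta^k},M/\mu\}$. There is a safe learner with $O(S\log(1/\delta))$ queries per round and $\mathcal R(T)=O(S\delta^kT)$.*

The three proofs are in Appendix C. Use Theorem 4 when $S\delta^k\le\delta^2$ and Theorem 3 otherwise. This takes $\mathrm{poly}(1/\delta)$ queries per round, and for $T\ge1/\delta$ it matches Theorem 2 for all $M$ and $\mu$, up to a factor $\log^3(1/\delta)$.

## 4 EXTENSION TO SEVERAL CONSTRAINTS

Now let each round have $m$ constraints $g_t^1,\dots,g_t^m$. Each satisfies the assumptions, with a common point in Assumption 3. Theorem 1 still holds, using $\max_lg_t^l$ and $\max_l\hat g_t^l$. With first-order extrapolation, its learner needs only monotone queries, so regret $O(\delta T)$ is efficiently attainable. Theorem 3 does not extend.

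**Theorem 5.** *Let $\mu=0$, $M=\infty$ and $k\ge1$. In dimension polynomial in $T$, $1/\delta$ and $\log Q$, the worst-case expected regret of every safe $Q$-query learner is:*

*(a) $\Omega(\delta^{2-c_0}T)$ for $m=2$, where $c_0>0$ is absolute;*

*(b) $\Omega_\epsilon(\delta^{1+\epsilon}T)$ for each $\epsilon\in(0,1)$ and some $m=O(\epsilon^{-3}\log^3(2/\epsilon))$.*

The proof needs a dual path whose past and future are linearly separated at every time. An *$(m,N,a)$-system* consists of $\lambda_i\in\mathbb R_+^m$ and $e_i\in[-1,1]^m$, for $i\in[N]$, such that $\|\lambda_i\|_1\le1$ and
$$\operatorname{sign}(t-i)\,\langle e_i,\lambda_t-\lambda_i\rangle\ge a>0\qquad\text{for all }t\ne i.$$
For $m=1$ the path must be monotone, so $a\le1/(N-1)$. In higher dimension the margin can be polynomially larger.

**Lemma 4.** *There is $c_0>0$ such that $(2,N,\Omega(N^{c_0-1}))$-systems exist for all $N$. For each $\epsilon\in(0,1)$, there is $m=O(\epsilon^{-3}\log^3(2/\epsilon))$ such that $(m,N,\Omega_\epsilon(N^{-\epsilon}))$-systems exist for all $N$.*

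Appendix D proves the lemma and converts a system with $N=\lceil1/\delta\rceil$ into regret $\Omega(a\delta T)$.

## 5 CONCLUSION

With one constraint, the weak oracle of HUL achieves second-order regret with zero violation in a smooth environment. For general convex problems, no further smoothness in time and no polynomial number of monotone queries improves that order. Additional constraints push the best order toward one.

Three gaps remain: the factor $\log^3(1/\delta)$, the exact dependence on $M$ and $\mu$ for $3\le k\le5$, and the exact exponent for each $m\ge2$. Our oracle lower bounds require high dimension. Those with $M=\infty$ also allow the Euclidean Lipschitz constant to grow with $1/\delta$ and $T$.

## A Proofs of Section 2

### A.1 Proof of Lemma 1: Repair

Comparing $x_{t,\Lambda}$ with a minimizer of $g_t$ gives $\Lambda g_t(x_{t,\Lambda})\le2-\Lambda G$, which is the first claim. Hence $g_t(x_{t-1,\Lambda})\le-3G/4+\delta\le-G/2$. By convexity, $g_t(x)\le(1-\alpha)\nu-\alpha G/2=0$ and $f_t(x)\le f_t(y)+2\alpha\le f_t(y)+\Lambda\nu$. ∎

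### A.2 Proof of Lemma 2: Hiding

Fix the learner's random seed. Run the learner until it plays $x_t$, with every function replaced by its part $h^0$. (On histories where it is undefined, extend it arbitrarily within its budget.) Its evaluation points, oracle answers and actions number at most $(Q+1)T$, and none depends on $\theta$. By Hoeffding's inequality, they all satisfy $|z|<w$, except with probability at most $2(Q+1)Te^{-D_0w^2/2}\le1/2$.

On this event the true run is identical, by induction over the queries. Evaluations agree because $h^1\circ z$ vanishes near the queried point. For a minimization query, the true objective dominates the modified one and equals it at the modified answer. So the true minimizers form a subset of the modified minimizers, and this subset contains the modified answer. That answer is therefore lexicographically first in both sets. ∎

## B Full Proof of Theorem 2

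If $\Gamma_k<16\delta^k$, the instances of Theorem 1 suffice. Assume $\Gamma_k\ge16\delta^k$. For a small constant $c=c(k)\le1/4$, set
$$\gamma=c\Gamma_k,\qquad K=\frac{\gamma\Gamma_k}{4\delta^k},\qquad w=\frac\gamma K,\qquad r^2=\min\Big\{1,\frac\gamma{4\mu}\Big\}.$$
The definition of $\Gamma_k$ gives $K\le M$ and $K\le M\gamma/(4\mu)$. Thus
$$K\le Mr^2,\qquad\gamma\le c\delta^2,\qquad\gamma^2/K=4c\delta^k,\qquad\delta^k\le w\le\tfrac14.\tag{3}$$
Below, $C$ denotes constants that depend only on $k$, and not on $c$.

**The instance.** Fix two $C^\infty$ functions:

- $\rho$, with $0\le\rho''\le1$, $\rho(s)=0$ for $s\le1$, and $\rho(s)=s-2$ for $s\ge3$;
- $\chi$, even and nondecreasing on $[0,\infty)$, with $\chi(s)=s^2$ for $|s|\le\frac12$ and $\chi(s)=1$ for $|s|\ge1$.

Define
$$\phi(n)=\gamma\big(2\delta^{-2}\chi(\delta n)-1\big),\qquad h(a,s)=\frac{a^2}K\,\rho\Big(\frac{Ks}a\Big)\quad(a>0).$$
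Then $\phi(0)=-\gamma$, and $\gamma\le\phi(n)\le2c$ for $|n|\ge1$. Put
$$H(0,s)=-\gamma s,\qquad H(n,s)=h(\phi(n),s)+h(\gamma,-s)\quad(|n|\ge1).$$
Each $H(n,\cdot)$ is convex and $K$-smooth, with $|H(n,s)|\le2c|s|$. For $|n|\ge1$, it is nonnegative and vanishes on $[-w,w]$.

Let $D_0=\lceil2w^{-2}\ln(4(Q+1)T)\rceil$, and draw $\theta_1,\dots,\theta_T$ independently as in Lemma 2. The action set is
$$\mathcal X=\Big\{x=(u_1,\dots,u_T,y):\ u_i\in\mathbb R^{D_0},\ \sum_i\|u_i\|\le r,\ |y|\le\tfrac12\Big\}.$$
Write $z_i=\langle\theta_i,u_i\rangle/r$, so that $\sum_i|z_i|\le1$, and set
$$f_t(x)=y+\frac\mu2\|x\|^2,\qquad g_t(x)=\sum_{i=1}^TH(t-i,z_i)-y.$$
Assumption 1 holds by the bounds above. The Hessian of $g_t$ is block diagonal with norm at most $K/r^2\le M$, which gives Assumption 2. The point $u=0$, $y=\frac12$ gives Assumption 3. Both gradients at the origin have norm at most $2$, so the Lipschitz constants are $O(M)$.

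**Slowness.** Define $E$ by
$$H(n,s)=\phi(n)s^++h(\gamma,-s)-E(n,s),$$
and let $\sigma(v)=v^+-\rho(v)\in[0,2]$. Then
$$E(0,s)=-\frac{\gamma^2}K\sigma\Big(-\frac{Ks}\gamma\Big),\qquad E(n,s)=\frac{\phi(n)^2}K\sigma\Big(\frac{Ks}{\phi(n)}\Big)\quad(|n|\ge1).$$
The function $\sigma$ vanishes on $v\le0$, and $v^l\sigma^{(l)}(v)$ is bounded on $v>0$ for each $l$. Hence $|\partial_a^l[a^2\sigma(Ks/a)]|\le Ca^{2-l}$ for $l\le k$, uniformly in $s$ and $K$.

For real $n$ with $1\le|n|\le1/\delta$, we have $\phi(n)\asymp\gamma n^2$ and $|\phi^{(l)}(n)|\le C\gamma|n|^{2-l}$. On this range the chain rule gives
$$|\partial_n^jE(n,s)|\le C(\gamma^2/K)|n|^{4-j}\qquad(1\le j\le k).$$
For $|n|\ge1/\delta$, these derivatives vanish.

For integers $|n|>2k$, bound $\Delta^jE(n,s)$ by the $j$-th derivative on $[n-j,n]$. For $|n|\le2k$, use $|E|\le2\phi^2/K$ directly. Since $k\ge6$, we have $4-j\le k-j-2$, and therefore
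$$\sum_{n\in\mathbb Z}\sup_s|\Delta^jE(n,s)|\le C\frac{\gamma^2}K\sum_{1\le n\le1/\delta+k}n^{k-j-2}\le C\frac{\gamma^2}K\,\delta^{j-k}.$$
Also $|\Delta^j\phi|\le C\gamma\delta^{j-2}$, and the term $h(\gamma,-s)$ does not depend on time. With $\sum_i|z_i|\le1$ and (3), we obtain $|\Delta^jg_t|\le Cc\,\delta^j$. Taking $c$ small gives Assumption 4.

**Regret.** The point with $u_t=r\theta_t$, all other blocks zero, and $y=-\gamma$ is feasible in round $t$. Hence
$$v_t\le-\gamma+\mu r^2/2+\gamma^2/2\le-3\gamma/4.$$
Every feasible point satisfies $f_t(x)\ge y\ge-\gamma z_t$, because $H(n,\cdot)\ge0$ for $n\ne0$.

In a round $s<t$, the vector $\theta_t$ enters only through $H(s-t,z_t)$. Conditioned on the other directions, Lemma 2 shows that $|z_t(x_t)|<w\le1/4$ with probability at least $1/2$. The regret of round $t$ is at least $\gamma/2$ on this event, and it is nonnegative otherwise. Averaged over the finitely many instances, $\mathbb E\mathcal R(T)\ge\gamma T/4$. ∎

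## C Proofs of the Upper Bounds

### C.1 Proof of Lemma 3: Weighted Variation of the Multiplier

For $s<t$, put $n=t-s$ and $\sigma(s,t)=(W_t-W_s)/n$. Applying (2) in both directions gives
$$p_t-\big(1+\tfrac1n\big)e_t(\lambda_t-\lambda_s)\ \le\ \sigma(s,t)\ \le\ p_s+\big(1-\tfrac1n\big)e_s(\lambda_t-\lambda_s).\tag{4}$$
Let $L=\lceil\log_2(2N)\rceil$ and $\kappa=1/(100L)$. Using a geometric grid, partition the times with $|e_t|\ge1/N$ into $O(L^2)$ classes. Each class has a value $e$, with $0<|e|\le1$, such that its members satisfy $|e_t-e|\le\kappa|e|$.

Fix a class $t_0<\dots<t_J$. For all $t$, in the class or not, write $\xi_t=e\lambda_t$ and $\omega_t=2\xi_t-p_t\in[-3,3]$.

**Step 1: $\xi$ and $p$ have total variation $O(L)$ along the class.** For $s<t$ in the class, define
$$A(s,t)=\xi_s+\xi_t-\sigma(s,t)-\frac{\xi_t-\xi_s}{t-s}.$$
Replacing $e_s$ and $e_t$ by $e$ in (4) yields
$$\omega_s-2\kappa|\xi_t-\xi_s|\le A(s,t)\le\omega_t+2\kappa|\xi_t-\xi_s|.\tag{5}$$
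In particular,
$$\omega_t-\omega_s\ge-4\kappa|\xi_t-\xi_s|.\tag{6}$$

Take $s<t<u$ in the class, and set $\alpha=(t-s)/(u-s)$ and $V=|\xi_t-\xi_s|+|\xi_u-\xi_t|$. The difference quotients cancel in the identity
$$\alpha A(s,t)+(1-\alpha)A(t,u)-A(s,u)=\xi_t-(1-\alpha)\xi_s-\alpha\xi_u.$$
By (5) and (6), all three values of $A$ lie in $[\omega_s-4\kappa V,\ \omega_u+4\kappa V]$. So $\xi_t$ is within $\omega_u-\omega_s+8\kappa V$ of a point between $\xi_s$ and $\xi_u$. It follows that
$$(1-16\kappa)V\le|\xi_u-\xi_s|+2(\omega_u-\omega_s).\tag{7}$$
By (6), this also holds with $V=|\xi_u-\xi_s|$, that is, when no point is inserted between $s$ and $u$.

Start from $\{t_0,t_J\}$, and repeatedly insert the median class member into every gap that contains one. After $L$ stages the whole class is present. Let $V_l$ be the variation of $\xi$ along the points present after stage $l$. When (7) is summed over the gaps, the $\omega$ terms telescope, giving $(1-16\kappa)V_{l+1}\le V_l+12$. Since $V_0\le1$,
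$$V_L\le(1-16\kappa)^{-L}(1+12L)=O(L).$$
By (6), the total decrease of $\omega$ along the class is at most $4\kappa V_L=O(1)$. As $\omega$ is bounded, its total variation is $O(1)$. Hence that of $p=2\xi-\omega$ is $O(L)$.

**Step 2: times between class members.** Let $s,u$ be in the class, and let $r$ be any time with $s+8\le r\le u-8$ and $|e_r|\le2|e|$. Set
$$X=|\xi_r-\xi_s|,\qquad Y=|p_u-p_s|+|\xi_u-\xi_s|.$$
We claim that $X\le24Y$.

Write $n=r-s$, $n'=u-r$, $\sigma_1=\sigma(s,r)$ and $\sigma_2=\sigma(r,u)$. The two bounds in (4) that involve $p_r$ give
$$\sigma_2-\sigma_1\le e_r\Big[\big(1-\tfrac1{n'}\big)(\lambda_u-\lambda_s)+\big(\tfrac1n+\tfrac1{n'}\big)(\lambda_r-\lambda_s)\Big]\le2Y+\frac X2.$$
The slope $\sigma(s,u)$ is a convex combination of $\sigma_1$ and $\sigma_2$, and (4) gives $|\sigma(s,u)-p_s|\le2Y$. Therefore
$$\sigma_1\ge p_s-4Y-X/2,\qquad\sigma_2\le p_s+4Y+X/2.$$
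If $\xi_r\le\xi_s$, the upper bound in (4) gives $\sigma_1\le p_s-\frac34X$, so $X\le16Y$. If $\xi_r>\xi_s$, the lower bound in (4) gives
$$\sigma_2\ge p_u+\big(1+\tfrac1{n'}\big)\frac{e_u}e(\xi_r-\xi_u)\ge p_s+\tfrac34X-2Y,$$
so $X\le24Y$.

**Step 3: summation.** Charge the term $|e_t||\lambda_t-\lambda_{t-1}|$ to an index $\tau\in\{t-1,t\}$ that maximizes $|e_\tau|$. Each index is charged at most twice, and the terms with $|e_\tau|<1/N$ sum to at most $1$.

Otherwise, $\tau=t_i$ in some class. The indices with $i<9$ or $i>J-9$ contribute $O(1)$ per class. For the others, apply Step 2 with $s=t_{i-9}$ and $u=t_{i+9}$, to both $r=t-1$ and $r=t$. The charged term is then at most $2|\xi_t-\xi_{t-1}|\le96Y$. By Step 1, these values of $Y$ sum to $O(L)$ over the class. Summing over the $O(L^2)$ classes completes the proof. ∎

### C.2 Proof of Theorem 3

Safety was shown in Section 3.3, and the bisection takes $O(\log(1/\delta))$ steps. For the analysis, define $\pi_T$ and $\lambda_T$ by the same rule. Put
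$$W_t=\mathcal L_t(\pi_t,\lambda_t),\qquad e_t=\Delta g_t(\pi_t),\qquad p_t=\Delta f_t(\pi_t)+\lambda_te_t,$$
so that $|e_t|,|p_t|=O(\delta)$. Both $\mathcal L_t$ and $d_t$ are $1$-Lipschitz in $\lambda$, which gives $W_t\le d_t(\lambda_t)+2\delta^2$. By construction,
$$q_t(\pi_t)=g_t(\pi_t)+e_t\le0,\qquad\lambda_tq_t(\pi_t)=0.\tag{8}$$

For $n=t-s\ne0$, Assumption 4 gives $|f_t-f_s-n\Delta f_s|\le\delta^2n^2$, and likewise for $g$. With $C_1=3+\Lambda$,
$$\begin{aligned}W_t&\le\mathcal L_t(\pi_s,\lambda_t)+2\delta^2\\&\le W_s+np_s+(\lambda_t-\lambda_s)\big(g_s(\pi_s)+ne_s\big)+C_1\delta^2n^2\\&\le W_s+np_s+(n-1)e_s(\lambda_t-\lambda_s)+C_1\delta^2n^2.\end{aligned}\tag{9}$$
The last step uses $(\lambda_t-\lambda_s)q_s(\pi_s)\le0$, which follows from (8).

By Lemma 1, convexity and (8),
$$f_t(x_t)\le f_t(\pi_{t-1})+\Lambda\delta^2\le W_{t-1}+p_{t-1}+O(\delta^2).$$
Weak duality gives $v_t\ge W_t-2\delta^2$. Bounding $W_{t-1}-W_t$ by (9) with $n=-1$, we obtain
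$$f_t(x_t)-v_t\le p_{t-1}-p_t+2e_t(\lambda_t-\lambda_{t-1})+O(\delta^2).\tag{10}$$

Split the horizon into $O(\delta T)$ windows of $N\le\lceil1/\delta\rceil$ steps, and number the times of a window $0,\dots,N$. Replace $W_t$ by $W_t-C_1\delta^2t^2$ and $p_t$ by $p_t-2C_1\delta^2t$. This removes the quadratic term from (9) and keeps $|p_t|=O(\delta)$. Next, replace $(\lambda_t,e_t)$ by $(\lambda_t/\Lambda,\Lambda e_t)$, and divide $W,p,e$ by a large enough constant times $\delta$. Lemma 3 now applies. In the original units, each window has $\sum_t|e_t||\lambda_t-\lambda_{t-1}|=O(\delta\log^3(1/\delta))$. Summing (10) proves the theorem. ∎

### C.3 Proof of Theorem 4

Let $K=(1+\Lambda)2^kM$, and define the convex model
$$m_x(y)=\hat f_t(x)+\langle\nabla\hat f_t(x),y-x\rangle+\Lambda\big(\hat g_t(x)+\langle\nabla\hat g_t(x),y-x\rangle\big)^++\frac K2\|y-x\|^2.$$
One evaluation at $x$ determines $m_x$. The extrapolation weights have absolute sum below $2^k$, so
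$$\hat\Phi_t(y)\le m_x(y)\le\hat\Phi_t(y)+K\|y-x\|^2.$$
Let $x'$ minimize $m_x$ over $\mathcal X$, and compare it with $y=(1-\alpha)x+\alpha x_t^*$. Since $\Phi_t$ is $\mu$-strongly convex,
$$\Phi_t(x')-v_t\le(1-\alpha)(\Phi_t(x)-v_t)+\Big(K\alpha^2-\frac\mu2\alpha(1-\alpha)\Big)\|x-x_t^*\|^2+2\eta.$$
Take $\alpha=\max\{\sqrt{\eta/K},\mu/(4K)\}=\Theta(1/S)$. The middle term is at most $16\eta$ if the first entry is larger, and it is nonpositive otherwise.

Start at $x_{t-1,\Lambda}$, where $\Phi_t-v_t\le2$. After $\lceil\alpha^{-1}k\ln(1/\delta)\rceil$ steps, $\Phi_t-v_t\le2\delta^k+18\eta/\alpha=O(S\delta^k)$. Repair this point and apply (1). ∎

## D Proofs of Section 4

### D.1 Proof of Lemma 4: Self-Similar Dual Paths

A *configuration* is a finite sequence of triples $(P_i,E_i,Z_i)\in\mathbb R^{m-1}\times\mathbb R^{m-1}\times\mathbb R$. Write
$$\beta(i,j)=Z_j-Z_i+\langle E_i,P_j-P_i\rangle.$$
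Its *margin* is $\min_{i\ne j}\operatorname{sign}(j-i)\beta(i,j)$. Call it *$K$-bounded* if $\|P_i\|,\|E_i\|\le2$ and $|\beta|\le K$.

In a $K$-bounded configuration, $|Z_j-Z_i|\le K+8$. So we can translate the points $(P_i,Z_i)$ and shrink them, by a factor depending only on $m$ and $K$, to points $\lambda_i\ge0$ with $\|\lambda_i\|_1\le1$. With $e_i=(E_i,1)/2$, this gives a system whose $a$ is a constant multiple of the margin.

**Amplification.** Suppose that a *seed* configuration of length $B\ge2$ has $\|P_i\|,\|E_i\|\le1$. Suppose also that for some $\tau\in(0,\frac12]$, $K>0$ and $a_0>0$, and all $i\ne j$,
$$a_0+\mathrm{err}_{ij}\le\operatorname{sign}(j-i)\beta(i,j)\le K-\mathrm{err}_{ij},\tag{11}$$
where $\mathrm{err}_{ij}=\tau^2K+2\tau(\|E_i-E_j\|+\|P_i-P_j\|)$.

Given a $K$-bounded configuration $(P',E',Z')$, form the triples
$$\big(P_i+\tau P'_{i'},\ \ E_i+\tau E'_{i'},\ \ Z_i+\tau^2Z'_{i'}-\tau\langle E_i,P'_{i'}\rangle\big),$$
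ordered lexicographically in $(i,i')$. Expanding shows that the new value of $\beta$ at $((i,i'),(j,j'))$ is
$$\beta(i,j)+\tau^2\beta'(i',j')+\tau\langle E_i-E_j,P'_{j'}\rangle+\tau\langle E'_{i'},P_j-P_i\rangle.$$
This equals $\tau^2\beta'(i',j')$ when $i=j$, and it is within $\mathrm{err}_{ij}$ of $\beta(i,j)$ otherwise. The new configuration is thus $K$-bounded. Its margin is at least the smaller of $a_0$ and $\tau^2$ times the old margin.

Start from a single zero triple, iterate $\lceil\log_BN\rceil$ times, and keep the first $N$ triples. The margin is at least
$$a_0N^{-\ln(\tau^{-2})/\ln B}.\tag{12}$$

**A seed for $m=2$.** Sample the helix
$$P(v)=\tfrac1{10}\sin50v,\qquad E(v)=\tfrac1{10}\cos50v,\qquad Z(v)=v-\tfrac1{400}\sin100v$$
at $v_i=i/B$, $i\in[B]$. Then $|\beta|\le1.025$, and
$$\beta(i,j)=\int_{v_i}^{v_j}\Big(1-\tfrac14\cos100v+\tfrac12\cos50v_i\,\cos50v\Big)dv.$$
The integrand is always at least $1/4$, and it equals $5/4$ at $v=v_i$. Thus $\operatorname{sign}(j-i)\beta(i,j)\ge|i-j|/(4B)$ for all pairs. As $B\to\infty$, it is also at least $(5/4-o(1))/B$ for $1\le|i-j|\le4$.

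Take $K=1.05$ and $\tau^2=1.1/B$, so that $\mathrm{err}_{ij}\le(1.155+20\tau|i-j|)/B$. Use the first estimate for $|i-j|\ge5$ and the second otherwise. In both cases,
$$\operatorname{sign}(j-i)\beta(i,j)-\mathrm{err}_{ij}\ge(1.25-1.155-o(1))/B.$$
Moreover, $\mathrm{err}_{ij}=o(1)$ uniformly. So (11) holds for a large fixed $B$, and (12) gives $c_0=\ln1.1/\ln B$.

**A seed for large $m$.** Let $\ell=\ln(4\pi B)$, and let $\omega$ have density $1/(\ell\omega)$ on $[1/(4B),\pi]$. For integers $1\le n<B$,
$$\ell\,\mathbb E\sin(n\omega)=\int_{n/(4B)}^{n\pi}\frac{\sin v}v\,dv\ge\int_0^{2\pi}\frac{\sin v}v\,dv-\frac14>1.$$
By Hoeffding's inequality and a union bound, there are $q=\lceil8\ell^3\rceil$ frequencies with $\frac1q\sum_l\sin(n\omega_l)\ge1/(2\ell)$ for all these $n$. Set $Z_i=0$ and
$$P_i=q^{-1/2}(\cos i\omega_l,\ \sin i\omega_l)_{l\le q},\qquad E_i=q^{-1/2}(-\sin i\omega_l,\ \cos i\omega_l)_{l\le q}.$$
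Then $\beta(i,j)=\frac1q\sum_l\sin((j-i)\omega_l)$. With $K=2$ and $\tau=1/(36\ell)$, we have $\mathrm{err}_{ij}\le9\tau=1/(4\ell)$, so (11) holds.

The exponent in (12) is $2\ln(36\ell)/\ln B$. It is at most $\epsilon$ for some $B$ with $\ln B=O(\epsilon^{-1}\log(2/\epsilon))$, and $m=2q+1$ is as claimed. ∎

### D.2 Proof of Theorem 5

Take an $(m,N,a)$-system with $N=\lceil1/\delta\rceil$ and $a\le1$. By Lemma 4, it suffices to prove the bound $\Omega(a\delta T)$.

**The instance.** Let $I=\{i\in[T]:i\bmod2N\in[N]\}$, so that $|I|\ge T/2$. Extend the system to $I$ with period $2N$.

Fix an odd $C^\infty$ function $\zeta$, supported on $[-1,1]$, with $0\le\zeta\le1$ on $[0,1]$ and $\zeta(v)=v$ for $|v|\le\frac12$. Put $\psi(n)=\zeta(\delta n)$. Indices of $I$ in different periods are more than $N$ apart, so
$$\psi(t-i)\langle e_i,\lambda_t-\lambda_i\rangle\ge a|\psi(t-i)|\qquad(t,i\in I).\tag{13}$$

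With $\chi$ as in Appendix B, set
$$\gamma=\frac{a\delta}2,\qquad w=\frac{a\delta^k}{100T},\qquad\phi(n)=\chi(\delta n)-\frac a2\psi(n)-\gamma\in\big[-1,\tfrac32\big].$$
If $1\le|n|\le1/(2\delta)$, then $\gamma\le\frac a2|\psi(n)|$. For larger $|n|$, we have $\gamma\le\frac14\le\chi(\delta n)$. Hence
$$\phi(n)\ge0\ \ (n\le-1),\qquad\phi(0)=-\gamma,\qquad\phi(n)\ge-a|\psi(n)|\ \ (n\ge1).\tag{14}$$

Define the differentiable convex functions
$$H(n,s)=\max_{-1\le p\le\phi(n)}\{ps-w|p|-wp^2\}.$$
They satisfy
$$0\le\phi(n)s^++s^--H(n,s)\le4w.\tag{15}$$
For $n\le-1$, the value $p=0$ is allowed, so $H(n,\cdot)$ is nonnegative and vanishes on $[-w,w]$.

Let $D_0=\lceil2w^{-2}\ln(4(Q+1)T)\rceil$, and draw independent $\theta_i$ as in Lemma 2. The set $\mathcal X$ consists of $y\in[0,1]$ and pairs $(u_i,\alpha_i)\in\mathbb R^{D_0}\times\mathbb R$, $i\in I$, with $\|u_i\|\le\alpha_i$ and $\sum_i\alpha_i\le1$. Write $z_i=\langle\theta_i,u_i\rangle$, and set
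$$f_t=\frac y2+c\sum_{i\in I}\Big(H(t-i,z_i)-\alpha_i\psi(t-i)\langle e_i,\lambda_i\rangle\Big),\qquad g_t^l=-\frac y2+c\sum_{i\in I}\alpha_i\psi(t-i)\,e_i^l.$$
By (15), all $j$-th time differences are at most $c\,(C\delta^j+2^{j+2}wT)$, with $C=C(k)$. For small $c=c(k)$, Assumptions 1 and 4 therefore hold. The point with $y=1$ and all other coordinates zero gives Assumption 3.

**Regret.** Fix $t\in I$. The point with $\alpha_t=1$, $u_t=\theta_t$ and all other coordinates zero is feasible, since $\psi(0)=0$. By (15), $v_t\le-c\gamma$.

For any feasible point, (13)–(15), $\|\lambda_t\|_1\le1$ and $z_i^+\le\alpha_i$ give
$$f_t\ge f_t+\sum_l\lambda_t^lg_t^l\ge c\sum_{i\in I}\Big(a\alpha_i|\psi(t-i)|+\phi(t-i)z_i^+-4w\Big)\ge-c\,(\gamma z_t^++4wT).$$
Before round $t$, the vector $\theta_t$ enters only through terms $H(n,z_t)$ with $n\le-1$. Conditioned on the other directions, Lemma 2 gives $|z_t(x_t)|<w$ with probability at least $1/2$. Since $w\le0.01$ and $4wT\le0.08\gamma$, the regret of round $t$ is then at least $c\gamma/2$. Regret is nonnegative in every round, so summing over $t\in I$ yields
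$$\mathbb E\mathcal R(T)\ge c\gamma T/8=\Omega(a\delta T).\qquad∎$$
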